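\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title[Time stepping for fractional powers of operators]{Implicit time stepping for fractional powers of operators with a bounded number of inversions per step}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An implicit step of length $h$ for $u'+\cL^\alpha u=g$, $0<\alpha<1$, requires the resolvent of $\cL^\alpha$. A stable linear scheme that uses the same rational approximation at every step, and has a positive order uniformly in $\cL$, needs at least of the order of $\ln^2(1/h)$ shifted inversions per step. We show that this growth disappears when one pole is allowed to change from step to step. For self-adjoint $\cL\ge0$ and the constant-step BDF methods of orders one to six, we construct a scheme whose number of inversions per step is independent of $h$ and $\cL$. It reproduces the BDF iterates up to local differences of any prescribed order, also for rough data and, with a Gronwall term, for Lipschitz nonlinearities. Over $N$ steps it stores $O(\log^*N)$ vectors, where $\log^*$ is the iterated logarithm. This is optimal up to a constant factor: a nonadaptive linear scheme that reads the load once, averages $k$ inversions or products per step, and meets a mean-square accuracy condition for switched loads must store $\log^*N-\log^*k-O(1)$ vectors.
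\end{abstract}

\maketitle

\section{Introduction}

Let $\cL$ be a nonnegative self-adjoint operator, bounded or not, on a Hilbert space $\cH$, and fix $0<\alpha<1$. We are concerned with the cost of integrating
\begin{equation}\label{pde}
u'+\cL^\alpha u=g,
\end{equation}
where the load $g$ may depend on $u$. For $1\le p\le 6$ put
\[
\delta(\zeta)=\sum_{i=1}^p\frac{(1-\zeta)^i}{i}=\sum_{i=0}^p\delta_i\zeta^i .
\]
Given starting values $u_{1-p},\dots,u_0$, the backward differentiation formula (BDF) of order $p$ with step $h$ reads, for $n\ge1$,
\begin{equation}\label{bdf}
u_n=Sv_n,\qquad S=\Big(I+\frac h{\delta_0}\cL^\alpha\Big)^{-1},\qquad
v_n=\frac1{\delta_0}\Big(hg_n-\sum_{i=1}^p\delta_iu_{n-i}\Big).
\end{equation}
In the classical case $\alpha=1$ a step costs one \emph{inversion}, that is, one solve with an operator $\cL+tI$. For $\alpha<1$ one replaces $S$ by a rational function of $\cL$ with $k$ poles, and a step costs $k$ inversions.

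With this application in mind, Aceto and Novati \cite{AN} optimized Pad\'e-type approximants of $S$. On unbounded spectra their error is $O(k^{-4\alpha})$ up to a logarithmic factor. Quadrature rules and best approximations \cite{BP,HLMM} give errors of the form $e^{-c\sqrt k}$, and by Stahl's theorem \cite{St} this form cannot be improved. Projection methods \cite{DHS,LZZ} offer further ways of evaluating such functions. Rational approximations of this kind are applied to \eqref{pde} in \cite{BLP,Va,BRS}. Their accuracy is tied to the final tolerance, so that an error $O(h^p)$ leads to a number of poles of order $\ln^2(1/h)$. This raises the question of whether a step for \eqref{pde} is inherently more expensive than a step for the heat equation.

We show that it is not, up to a constant factor. Fix any integer $q\ge2$ and any $k\ge k_*$, where $k_*$ depends only on $\alpha$, $p$ and $q$. Our scheme performs in each step $k$ inversions with fixed shifts and at most one with a varying shift. When $g$ does not depend on $u$, its iterates satisfy
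\begin{equation}\label{intro}
\|\tilde u_n-u_n\|\le Ce^{-c\sqrt k}\sum_{j=1}^n\frac{\|\nabla^qv_j\|}{(1+n-j)^{q}},\qquad n\ge1,
\end{equation}
where $\nabla$ is the backward difference and $v_j=0$ for $j\le0$. The constants are independent of $h$, $n$, $\cL$ and the data, and no regularity is assumed. The deviation does not accumulate in time, and it has order $q$ wherever the BDF computation is smooth. Theorem~\ref{main} also covers Lipschitz nonlinearities. For matrices with uniformly convergent preconditioners, it remains true with multigrid-type cycles in place of the inversions.

The price is some additional storage. Let $\log^*x$ be the number of times $\ln$ must be applied to $x$ to reach a value not exceeding $1$; thus $\log^*N\le4$ for $N\le10^{10^6}$. During $N$ steps the scheme keeps
\begin{equation}\label{introm}
O\big(1+(\log^*N-\log^*k)_+\big)
\end{equation}
vectors. We prove that, among linear schemes whose coefficients are fixed in advance, neither of the two unusual features can be dispensed with. If the coefficients are the same in all steps, then stability and a positive order of convergence force $k\ge c\ln^2(1/h)$, however many vectors are stored (Theorem~\ref{stat}). If they vary, but the load is read only once and the response to a switched load is accurate in the mean-square sense \eqref{settle}, then $\log^*N-\log^*k-O(1)$ vectors are necessary (Theorem~\ref{low}). In this class \eqref{introm} is therefore the exact order of the trade-off between work and storage. In particular, bounded work per step and bounded storage are each attainable, but not together.

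For $\alpha=1$, a bounded number of preconditioned iterations per step is achieved by the method of incomplete iterations \cite{DDE,BPST}. That method relies on exact residuals, and here a residual would require $\cL^\alpha$. We use instead a telescoping sum whose small and expensive terms are evaluated rarely. This principle is familiar from multiple time stepping \cite{TBM} and multilevel Monte Carlo \cite{Gi}; see also \cite{PJ} for oracles of graded accuracy in optimization and \cite{SLL} for hierarchies of time scales in convolution quadrature. The new point is to arrange the hierarchy so that its error contains a high difference on both sides, see \eqref{two}. This makes it stable inside the recursion \eqref{bdf}. Trade-offs governed by very slowly growing functions occur for range queries \cite{Yao}. Our lower bound has a different source, namely a quantitative form of the irrationality of $\lambda^{-\alpha}$. We know of no earlier bounded-cost scheme satisfying an estimate like \eqref{intro}, and of no earlier storage bound for this problem.

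Section~\ref{sec2} constructs the approximation of $S$ along a sequence of vectors, and Section~\ref{sec3} analyzes the resulting integrator. Sections~\ref{sec4} and~\ref{sec5} contain the two lower bounds.

\section{The rational approximation}\label{sec2}

We fix $q\ge2$. Sequences in $\cH$ are indexed by $n\ge1$ and extended by zero to $n\le0$; the starting values enter only through $v_1,\dots,v_p$. We write $|x|$ for the sequence of the norms $\|x_n\|$, and inequalities between sequences hold term by term. For a kernel $w=(w_n)_{n\ge0}$ we put $(w*x)_n=\sum_{j\ge0}w_jx_{n-j}$. The kernels
\[
w^{(i)}_n=(1+n)^{-i},\qquad w=w^{(q)},\qquad \mathbf 1=w^{(0)}
\]
satisfy
\begin{equation}\label{conv}
w*w^{(i)}\le C_0\,w^{(i)},\qquad 0\le i\le q,
\end{equation}
as one sees by splitting the sum at $n/2$.

Work will be measured in one of the following two \emph{units}.
\begin{enumerate}
\item[(I)] A unit is an inversion with a shift $t>0$. In this case we put $\beta=1/2$.
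\item[(II)] The operator $\cL$ is a matrix, and for each $t>0$ we are given a matrix $B_t$ such that $I-B_t(\cL+tI)$ has norm at most $\rho<1$ in the energy norm of $\cL+tI$. A unit is a cycle $x\leftarrow x+B_t(v-(\cL+tI)x)$. In this case we put $\beta=1/3$.
\end{enumerate}
In this and the next section, $C$, $c$ and $k_*$ denote positive constants that depend only on $\alpha,p,q$ and, in case (II), on $\rho$.

We begin with a standard approximation of a single resolvent.

\begin{proposition}\label{p1}
For each $k\ge2$ there is a linear operator $S_k$ with
\begin{equation}\label{Sk}
\|S-S_k\|\le C\exp(-ck^\beta)
\end{equation}
that can be applied in at most $k$ units. Between two units the computation holds at most three vectors.
\end{proposition}

\begin{proof}
By Kato's formula \cite{Ka}, for $x\ge0$,
\[
\frac1{1+x^\alpha}=\int_0^\infty\frac{t}{x+t}\,d\varrho(t),\qquad
d\varrho(t)=\frac{\sin\alpha\pi}{\pi}\,\frac{t^{\alpha-1}\,dt}{1+2t^\alpha\cos\alpha\pi+t^{2\alpha}},
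\]
and $\varrho$ is a probability measure. Its mass outside $[2^{-J},2^J]$ is $O(2^{-\alpha J})$. On each of the $2J$ dyadic intervals $[a,2a]$ inside, use the $J$-point Gauss rule for $\varrho$. The integrand is analytic and bounded by $1$ for $\operatorname{Re}t>0$. Hence its Taylor polynomial of degree $2J-1$ at $3a/2$ has error at most $\frac32 9^{-J}$ on $[a,2a]$. We obtain $2J^2$ nodes $t_i>0$ and weights $\gamma_i>0$, with $\sum\gamma_i\le1$, such that
\[
\Big\|S-\sum_i\gamma_is_i(\cL+s_iI)^{-1}\Big\|\le C2^{-\alpha J},\qquad s_i=(\delta_0/h)^{1/\alpha}t_i .
\]
This settles case (I). In case (II), $J$ cycles started from $x=0$ approximate $(\cL+sI)^{-1}v$ with an error at most $\rho^Js^{-1/2}\|v\|$ in the energy norm, hence at most $\rho^Js^{-1}\|v\|$ in $\cH$. Thus $2J^3$ cycles give the error $C2^{-\alpha J}+\rho^J$. In both cases take $J=\lfloor(k/2)^\beta\rfloor$. The vectors to be held are $v$, the partial sum and the current iterate.
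\end{proof}

Next we need an extrapolation from a coarse grid, with a delay. Let $P\ge1$ be an integer and $V$ a sequence. For $iP<n\le(i+1)P$, let $(\cE_PV)_n$ be the value at $n$ of the polynomial of degree less than $2q$ that interpolates $V$ at
\[
(i-1)P,\ (i-2)P,\ \dots,\ (i-2q)P .
\]
In particular $(\cE_PV)_n=0$ for $n\le 2P$.

\begin{proposition}\label{p2}
For every sequence $V$ we have $|V-\cE_PV|\le CP^{3q}\,w*|\nabla^{2q}V|$.
\end{proposition}

\begin{proof}
Fix $n$ as above and put $j_0=(i-2q)P$. In the identity
\[
V_j=\sum_{l\le j}\binom{j-l+2q-1}{2q-1}\nabla^{2q}V_l,\qquad j_0\le j\le n,
\]
the terms with $l\le j_0$ form a polynomial in $j$ of degree less than $2q$, which the extrapolation reproduces. In the other terms $1+n-l\le(2q+1)P$. Their coefficients are therefore at most $CP^{2q-1}\le CP^{3q}w_{n-l}$. The extrapolation weights are bounded in terms of $q$ alone, and the result follows.
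\end{proof}

Given $k$, we now define \emph{levels} $\ell=1,2,\dots$ by
\begin{equation}\label{lev}
k_0=k,\qquad k_\ell=\big\lceil\exp(k_{\ell-1}^{1/4})\big\rceil,\qquad P_\ell=2^{\ell+1}k_\ell,\qquad D_\ell=S_{k_\ell}-S_{k_{\ell-1}} .
\end{equation}
For a sequence $v$, let $V$ be its $q$-fold partial sum, so that $\nabla^qV=v$. Our approximation of the sequence $Sv$ is
\begin{equation}\label{alg}
\cA v=S_kv+\nabla^q\sum_{\ell\ge1}\cE_{P_\ell}(D_\ell V).
\end{equation}
At each time only finitely many terms of the sum are nonzero. Level $\ell$ has to apply $D_\ell$ only once in $P_\ell$ steps. Because of the delay, it can spread this work over a whole period.

\begin{theorem}\label{stream}
For $k\ge k_*$ the map \eqref{alg} has the following properties.
\begin{enumerate}
\item The vector $(\cA v)_n$ depends linearly on $v_1,\dots,v_n$ and can be produced in step $n$, with at most $k+1$ units of work in every step.
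\item During the first $N$ steps at most $C\big(1+(\log^*N-\log^*k)_+\big)$ vectors are stored.
\item With $\eta=\exp(-ck^\beta)$,
\begin{equation}\label{two}
\cA v-Sv=\nabla^q\theta,\qquad |\theta|\le\eta\;w*|\nabla^qv| .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For $k$ large we have $k_\ell\ge2k_{\ell-1}$. Hence $k_\ell\ge2^\ell k$ and $P_\ell\le k_\ell^2\le4\exp(2k_{\ell-1}^{1/4})$.

(1) In step $n$ we spend $k$ units on $S_kv_n$. We give one more unit to the unique level $\ell$ with $n\equiv2^{\ell-1}\pmod{2^\ell}$. During the steps $iP_\ell<n\le(i+1)P_\ell$, level $\ell$ receives $2^{-\ell}P_\ell=2k_\ell$ units. These suffice to compute $D_\ell V_{iP_\ell}$, and this vector is not used before step $(i+1)P_\ell+1$.

(2) The partial sums and the differences in \eqref{alg} need $2q$ vectors. A level with $P_\ell>N$ is idle, and each other level holds at most $C$ vectors. The numbers $x_\ell=k_\ell^{1/4}/8$ satisfy $x_\ell\ge\frac18e^{2x_{\ell-1}}\ge e^{x_{\ell-1}}$ and $x_0\ge\ln k$, provided $k$ is large. Thus $\log^*k_\ell\ge\log^*k+\ell-1$, and $P_\ell\le N$ implies $\ell\le\log^*N-\log^*k+1$.

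(3) Since $S=S_k+\sum_\ell D_\ell$ in norm, the identity in \eqref{two} holds with
\[
\theta=\sum_{\ell\ge1}D_\ell(\cE_{P_\ell}V-V).
\]
We have $\nabla^{2q}V=\nabla^qv$. By Proposition~\ref{p2} it remains to observe that
\[
\sum_{\ell\ge1}\|D_\ell\|P_\ell^{3q}\le C\sum_{\ell\ge0}\exp\big(-ck_\ell^\beta+6qk_\ell^{1/4}\big).
\]
As $\beta>1/4$ and $k_\ell\ge2^\ell k$, any constant multiple of the right-hand side is at most $\exp(-ck^\beta/2)$ for large $k$.
\end{proof}

\section{Error analysis}\label{sec3}

We now replace $S$ by $\cA$ in \eqref{bdf}. The propagation of perturbations is described by the kernel $G=(G_n)_{n\ge0}$ with generating function
\[
G(\zeta)=(\delta_0I+h\cL^\alpha)\big(\delta(\zeta)I+h\cL^\alpha\big)^{-1}.
\]
We denote by $\nabla^iG$ the kernel generated by $(1-\zeta)^iG(\zeta)$. The next estimate is a form of the classical smoothing property of BDF methods, cf.\ \cite[Ch.~10]{Th}.

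\begin{proposition}\label{p3}
For $0\le i\le q$ and $n\ge0$ we have $\|(\nabla^iG)_n\|\le C(1+n)^{-i}$.
\end{proposition}

\begin{proof}
By the spectral theorem we may replace $h\cL^\alpha$ by a number $a\ge0$. For $p\le6$ the formula is strongly zero-stable and $A(\vartheta)$-stable with $\vartheta>0$, see \cite[Ch.~V]{HW}. So $\delta(\zeta)+a\neq0$ for $|\zeta|\le1$, except at $(\zeta,a)=(1,0)$, where $\delta'(1)=-1$.

Consequently there are $\epsilon,a_0>0$ such that, for $a\le a_0$, the function $\delta+a$ has exactly one zero $\zeta_a$ in $|\zeta|\le1+\epsilon$. This zero is simple and real, and $1+a/2\le\zeta_a\le1+2a\le1+\epsilon/2$. By the residue theorem,
\[
|(\nabla^iG)_n|\le Ca^i(1+a/2)^{-n}+C(1+\epsilon)^{-n}\le C(1+n)^{-i}.
\]
As $a\to\infty$, $G(\zeta)\to1$ locally uniformly. By compactness, the functions $G$ with $a\ge a_0$ are therefore uniformly bounded on a disc of radius larger than $1$. Their coefficients decay geometrically.
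\end{proof}

We allow loads of the form $g_n=F_n(u_{n-1},\dots,u_{n-p})$, where
\begin{equation}\label{lip}
\|F_n(x_1,\dots,x_p)-F_n(x_1',\dots,x_p')\|\le\Lambda\sum_{i=1}^p\|x_i-x_i'\| .
\end{equation}
The linear problem corresponds to $\Lambda=0$. The new iterates $\tilde u_n$ have the same starting values as $u_n$. The vectors $\tilde g_n$ and $\tilde v_n$ are formed from them in the same way as $g_n$ and $v_n$ are formed from the $u_n$. We consider two variants.

With the \emph{plain start} we put
\begin{equation}\label{plain}
\tilde u_n=(\cA\tilde v)_n,\qquad n\ge1 .
\end{equation}
This is an explicit recursion, and the number of steps need not be known in advance.

The \emph{accurate start} removes the initial layer caused by extending $v$ by zero. Fix a number of steps $N>q$ and choose $\widehat S$ from Proposition~\ref{p1} with $\|\widehat S-S\|\le N^{-2q}$. Put $\tilde u_n=\widehat S\tilde v_n$ for $n\le q$. Let $\pi$ be the polynomial of degree less than $q$ that interpolates $\tilde v_1,\dots,\tilde v_q$, and put
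\begin{equation}\label{acc}
\tilde u_n=\widehat S\pi_n+\big(\cA(\tilde v-\pi)\big)_n,\qquad q<n\le N .
\end{equation}
The vector $\widehat S\pi_n$ is obtained by extrapolating $\tilde u_1,\dots,\tilde u_q$. The additional cost is thus $O(\ln^{1/\beta}N)$ units in total and $2q$ stored vectors.

\begin{theorem}\label{main}
Assume \eqref{lip} and let $k\ge k_*$, $\eta=\exp(-ck^\beta)$. The plain start uses at most $k+1$ units in each step, and the accurate start uses $O(\ln^{1/\beta}N)$ further units in total. Both store at most $C\big(1+(\log^*N-\log^*k)_+\big)$ vectors during $N$ steps, and
\begin{equation}\label{est}
\|\tilde u_n-u_n\|\le Cb_n+Ch\Lambda\sum_{j=1}^{n-1}e^{Ch\Lambda(n-j)}\,b_j .
\end{equation}
For the plain start this holds for all $h>0$ and $n\ge1$, with
\[
b_n=\eta\sum_{j=1}^n\frac{\|\nabla^qv_j\|}{(1+n-j)^q}.
\]
For the accurate start it holds for $h\Lambda\le1$ and $n\le N$, with
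\[
b_n=\eta\sum_{j=q+1}^n\frac{\|\nabla^qv_j\|}{(1+n-j)^q}+N^{-q}\max_{1\le j\le q}\|v_j\| .
\]
\end{theorem}

\begin{proof}
The statements on work and storage follow from Theorem~\ref{stream}. Put $d=\tilde u-u$ and $\phi=h\delta_0^{-1}(\tilde g-g)$, and let $B$ be the finite convolution generated by $1-\delta(\zeta)/\delta_0$. Then
\begin{equation}\label{vv}
\tilde v-v=Bd+\phi .
\end{equation}
By \eqref{two},
\[
\tilde u-S\tilde v=\nabla^q\theta+r,\qquad|\theta|\le\eta\;w*|\tilde z| .
\]
For the plain start, $r=0$ and $\tilde z=\nabla^q\tilde v$. For the accurate start, $r_n=(\widehat S-S)\pi_n$, while $\tilde z_n=\nabla^q\tilde v_n$ for $n>q$ and $\tilde z_n=0$ otherwise. Let $z$ be obtained from $v$ as $\tilde z$ is obtained from $\tilde v$. By \eqref{vv},
\[
|\tilde z|\le|z|+C\,w*(|d|+|\phi|).
\]
Moreover $(I-SB)d=\nabla^q\theta+r+S\phi$, and the inverse of $I-SB$ is the convolution with $G$. Hence
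\[
d=(\nabla^qG)*\theta+G*(r+S\phi).
\]
Proposition~\ref{p3} and \eqref{conv} now give
\[
|d|\le\psi+C_1\eta\;w*|d|,\qquad \psi=C\eta\;w*|z|+C\,\mathbf 1*(|r|+|\phi|).
\]
By \eqref{conv}, $w*\psi\le C_0\psi$. We enlarge $k_*$ so that $C_0C_1\eta\le1/2$. Iterating the inequality then yields $|d|\le2\psi$.

For the accurate start and $j\le q$ we have $d_j=\widehat S(\tilde v_j-v_j)+(\widehat S-S)v_j$. Induction on $j$, using \eqref{vv} and $h\Lambda\le1$, gives $\max_{j\le q}\|\tilde v_j\|\le C\max_{j\le q}\|v_j\|$. Therefore $\|\pi_n\|\le Cn^{q-1}\max_{j\le q}\|v_j\|$, and
\[
(\mathbf 1*|r|)_n\le CN^{-q}\max_{j\le q}\|v_j\|,\qquad n\le N .
\]
Finally, \eqref{lip} gives $(\mathbf 1*|\phi|)_n\le Ch\Lambda\sum_{j<n}\|d_j\|$. In both variants we arrive at
\[
\|d_n\|\le Cb_n+Ch\Lambda\sum_{j<n}\|d_j\|,
\]
and the discrete Gronwall lemma proves \eqref{est}.
\end{proof}

The following examples express the estimate in terms of the data.

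\begin{example}[Linear problems with rough data]\label{e1}
Let $\Lambda=0$ and use the plain start. Write $v=Bu+\varphi$, where $\varphi$ is $hg/\delta_0$ plus the contribution of the starting values, which is supported in $1\le n\le p$. Then $v=G*\varphi$, so that $\nabla^qv=(\nabla^iG)*\nabla^{q-i}\varphi$. By Proposition~\ref{p3}, Theorem~\ref{main} and \eqref{conv},
\begin{equation}\label{lin}
|\tilde u-u|\le C\eta\;w^{(i)}*|\nabla^{q-i}\varphi|,\qquad0\le i\le q .
\end{equation}
The choice $i=q$ shows that the scheme is unconditionally stable, uniformly in time:
\begin{equation}\label{stab}
\|\tilde u_n-u_n\|\le C\eta\Big(n^{-q}\max_{j\le0}\|u_j\|+h\max_{j\le n}\|g_j\|\Big).
\end{equation}
For $g=0$ and $q>p$, the deviation is thus of higher order than the classical error bound $O(n^{-p})$ for nonsmooth initial data \cite{Th}.

Now let the starting values vanish. The choice $i=2$ gives, for $1\le s\le\infty$,
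\begin{equation}\label{ls}
\|\tilde u-u\|_{\ell^s(\cH)}\le C\eta h\|\nabla^{q-2}g\|_{\ell^s(\cH)} .
\end{equation}
For a \emph{switched load}, with $g_n=0$ for $n\le j$ and $g_n=\bar g$ for $n>j$, the choice $i=q-1$ gives
\begin{equation}\label{sw}
\|\tilde u_n-u_n\|\le C\eta h\,(n-j)^{1-q}\|\bar g\|,\qquad n>j .
\end{equation}
\end{example}

\begin{example}[Semilinear problems]\label{e2}
Let $t_n=nh$ and $N=\lfloor T/h\rfloor$. Let $u$ solve $u'+\cL^\alpha u=F(t,u)$ on $[t_{1-p},T]$, where $F$ is uniformly Lipschitz in $u$ on $\cH$. The implicit-explicit BDF method, cf.\ \cite{ACM}, is \eqref{bdf} with
\[
g_n=\sum_{i=1}^p(-1)^{i+1}\binom pi F(t_{n-i},u_{n-i}).
\]
Denote its error by $E=\max_{1-p\le n\le N}\|u_n-u(t_n)\|$. Assume that $u\in C^p$ and $F(\cdot,u(\cdot))\in C^{p-1}$, and take $q\ge\max\{p,2\}$.

If we form $v_j$ from the exact values $u(t_i)$ instead of the $u_i$, it changes by $O(E)$. The $q$-th differences of the resulting sequence are $O(h^p)$ for $j>q$. So, for the accurate start and small $h$, Theorem~\ref{main} gives
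\[
\max_{n\le N}\|\tilde u_n-u(t_n)\|\le C'(E+h^p).
\]
Here $C'$ depends on $T$, the Lipschitz constant and the above norms of $u$ and $F(\cdot,u(\cdot))$, but not otherwise on $\cL$. Whenever the BDF method with exact resolvents has order $p$, the same order is therefore obtained with $O(N)$ inversions, or $O(N)$ cycles, in total.
\end{example}

\section{The case of fixed poles}\label{sec4}

For the lower bounds we take a zero initial value and a load that does not depend on $u$. A \emph{linear scheme with storage $m$} holds $m$ vectors between consecutive steps, all initially zero. In step $n$ it reads $g_n$, and from this vector and the stored ones it computes an output $\tilde u_n$ and $m$ new stored vectors. It may form linear combinations, which are free, and perform \emph{operations}. An operation is an inversion $x\mapsto(\cL+tI)^{-1}x$ or a product $x\mapsto\cL x$.

Coefficients and shifts are complex numbers. They may depend on $n$, $h$, $\alpha$ and the total number of steps, but not on $\cL$ or on the data. The work space used inside a step is unrestricted. The scheme is \emph{stationary} if it performs the same computation in every step.

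The scheme \eqref{plain} with units (I) is a linear scheme. A multistep or Runge--Kutta method in which the functions of $\cL^\alpha$ are replaced by fixed rational functions of $\cL$ is a stationary one. We test schemes on the scalar problems $\cL=\lambda$, always omitting the finitely many $\lambda$ for which an inversion is undefined.

\begin{theorem}\label{stat}
Let $0<\gamma\le1$ and $K>0$. Consider a stationary linear scheme with $k$ operations per step and any storage. Suppose that, for $g=1$ and every $\lambda\ge1$,
\[
|\tilde u_n|\le K\quad\text{for all }n,\qquad|\tilde u_n-u(nh)|\le Kh^\gamma\quad\text{for }nh\le1 .
\]
Then $k\ge c\ln^2(1/h)$ if $h\le h_0$, where $c,h_0>0$ depend only on $\alpha,\gamma,K$.
\end{theorem}

\begin{proof}
The generating series of the stored quantities and of the results of the $k$ operations solve a square linear system, which is nonsingular at $\zeta=0$. Only $k$ of its equations contain $\lambda$, and they are affine in $\lambda$. By Cramer's rule,
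\[
R(\lambda):=(1-\zeta)\sum_{n\ge1}\zeta^{n-1}\tilde u_n
\]
is a quotient of two polynomials in $(\zeta,\lambda)$ of degree at most $k$ in $\lambda$. The series converges for $|\zeta|<1$. Fix $\zeta$ with $h^{1-\gamma/4}\le1-\zeta\le2h^{1-\gamma/4}$ such that the denominator does not vanish identically in $\lambda$. Since $u(nh)=\lambda^{-\alpha}(1-e^{-nh\lambda^\alpha})$, we obtain
\[
|R(\lambda)-\lambda^{-\alpha}|\le Kh^\gamma+(K+1)\zeta^{\lfloor1/h\rfloor}+\frac{1-\zeta}{h\lambda^{2\alpha}} .
\]
Define $\lambda_0$ by $\lambda_0^\alpha=h^{-\gamma/2}$. For small $h$ it follows that
\[
|\lambda_0^\alpha\operatorname{Re}R(\lambda_0/y)-y^\alpha|\le3h^{\gamma/4},\qquad0<y\le1 .
\]
The approximant is a real rational function of $y$ of degree at most $2k$. By \cite{St}, the least uniform error of approximation to $y^\alpha$ on $[0,1]$ by real rational functions of degree $d$ is asymptotic to $4^{1+\alpha}\sin(\alpha\pi)e^{-2\pi\sqrt{\alpha d}}$. This proves the claim.
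\end{proof}

\begin{remark}
For $p=1$ the scheme \eqref{plain} satisfies both hypotheses with $\gamma=1$ and a fixed $k$. This follows from \eqref{stab} and the elementary bound $|(1+a)^{-n}-e^{-na}|\le Ca$. Stationarity is therefore the cause of the factor $\ln^2(1/h)$.
\end{remark}

\section{The case of limited storage}\label{sec5}

We now consider arbitrary linear schemes over $N$ steps. Let $\sigma_{n,j}(\lambda)$ be the output in step $n$ for $\cL=\lambda$ and the switched load with $g_i=0$ for $i\le j$ and $g_i=1$ for $i>j$. Our only accuracy requirement is that, on one octave of the spectrum, these outputs approach the steady state in mean square:
\begin{equation}\label{settle}
\frac1N\sum_{0\le j<n\le N}|\sigma_{n,j}(\lambda)-\lambda^{-\alpha}|^2\le K^2h^2\qquad\text{for }1\le h^{1/\alpha}\lambda\le2 .
\end{equation}

The exact solution and the BDF iterates satisfy \eqref{settle} with $K$ independent of $h$ and $N$, since on this octave they converge geometrically in $n-j$. By \eqref{sw}, so does the scheme \eqref{plain}. More generally, suppose that for some $i\ge1$ and some $1\le s\le\infty$ a linear scheme satisfies, for all loads,
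\begin{equation}\label{ord}
\|\tilde u-u\|_{\ell^s}\le K'h\|\nabla^ig\|_{\ell^s},
\end{equation}
where $u$ is the BDF solution or the exact solution for the piecewise constant load. This is the discrete form of having order $i+1$ for loads with $i$ derivatives; compare \eqref{ls}. The matrix of the errors for switched loads maps $\nabla g$ to $\tilde u-u$, and hence has norm at most $2^{i-1}K'h$ on $\ell^s$. Its columns (if $s\le2$) or its rows (if $s\ge2$) then obey the same bound in $\ell^2$. So \eqref{ord} implies \eqref{settle}.

Put $x=h^{1/\alpha}\lambda$, $f(x)=x^{-\alpha}$ and $s_{n,j}(x)=\sigma_{n,j}(\lambda)/h$. Then \eqref{settle} becomes
\begin{equation}\label{settle2}
\sum_{0\le j<n\le N}|s_{n,j}(x)-f(x)|^2\le K^2N,\qquad1\le x\le2 .
\end{equation}
Work limits the degrees of the functions $s_{n,j}$, and storage limits the ranks of matrices formed from them.

\begin{proposition}\label{p4}
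A linear scheme with storage $m$ has the following properties.
\begin{enumerate}
\item If it performs $d$ operations in the steps $j_0<i\le n_0$, then the functions $s_{n,j}$ with $j_0\le j<n\le n_0$ are rational with a common denominator. Numerators and denominator have degree at most $d$.
\item For every $\tau$ and $x$, the matrix $\big(s_{n,j}(x)\big)_{j\le\tau<n}$ has rank at most $m+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For these loads all quantities vanish up to step $j_0$. Afterwards each operation raises the degrees of the numerators and of the common denominator by at most one.

(2) All these loads agree after step $\tau$. By linearity, $s_{n,j}=s_{n,\tau}+c_n^TX_j$, where $X_j\in\mathbb C^m$ is the state after step $\tau$ and $c_n\in\mathbb C^m$ does not depend on $j$.
\end{proof}

The next result quantifies the fact that $f$ is not rational. Its proof uses the classical divided-difference argument for Markov functions.

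\begin{proposition}\label{p5}
Let $\Omega\subset[1,2]$ have measure at least $1/2$, and let $p_1,p_2$ be complex polynomials of degree at most $d$, where $d\ge1$. Then
\[
\sup_\Omega|p_1|\le e^{Cd^2}\sup_\Omega|p_1-fp_2|,
\]
with $C$ depending only on $\alpha$.
\end{proposition}

\begin{proof}
By treating real and imaginary parts separately, we may assume the polynomials real. Put $\chi=p_1-fp_2$ and $\|p_2\|=\max_{[1,2]}|p_2|$. Choosing points one after another, we find $x_0,\dots,x_{2d+1}\in\Omega$ with mutual distances at least $1/(8d+8)$. We have
\[
f(x)=\frac{\sin\alpha\pi}\pi\int_0^\infty\frac{t^{-\alpha}}{x+t}\,dt,
\]
and $(p_2(x)^2-p_2(-t)^2)/(x+t)$ is a polynomial in $x$ of degree less than $2d$. The divided difference of $p_2\chi=p_1p_2-fp_2^2$ at the chosen points is therefore
\[
\frac{\sin\alpha\pi}\pi\int_0^\infty\frac{p_2(-t)^2\,t^{-\alpha}}{\prod_i(x_i+t)}\,dt
\ \ge\ \frac{\sin\alpha\pi}{\pi\,3^{2d+2}}\int_0^1p_2(-t)^2\,dt\ \ge\ e^{-Cd}\|p_2\|^2 .
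\]
The last inequality follows by expanding $p_2$ in the Legendre polynomials of $[-1,0]$. On the other hand, the same divided difference is at most
\[
(2d+2)(8d+8)^{2d+1}\|p_2\|\sup_\Omega|\chi| .
\]
Hence $\|p_2\|\le e^{Cd^2}\sup_\Omega|\chi|$. Since $|p_1|\le|\chi|+|p_2|$ on $\Omega$, the result follows.
\end{proof}

We can now prove the storage bound. The idea is that every time scale contributes one to the rank in Proposition~\ref{p4}. On a short scale the scheme can only produce rational functions of small degree. On an exponentially longer scale it must reproduce $f$ more accurately than any rational combination of those functions can.

\begin{theorem}\label{low}
Let $K>0$ and $k\ge1$. Every linear scheme that satisfies \eqref{settle} and performs at most $kN$ operations in $N$ steps has storage
\[
m\ge\log^*N-\log^*k-C,
\]
where $C$ depends only on $\alpha$ and $K$.
\end{theorem}

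\begin{proof}
Put $r=m+2$ and
\[
R_1=\lceil C_2k\rceil,\qquad R_{l+1}=\big\lceil\exp(R_l^5)\big\rceil .
\]
The constant $C_2$, depending only on $\alpha$ and $K$, is taken large enough for all the inequalities below. We assume $N\ge4R_r$ and derive a contradiction.

\emph{Step 1: choice of a submatrix.} Choose independently and uniformly an integer $\tau\in[N/4,3N/4]$ and integers $\mu_l,\nu_l\in\{1,\dots,R_l\}$ for $1\le l\le r$. There are at least $N/4$ choices of $\tau$. Define
\[
M_{ab}=s_{\tau+\mu_a,\;\tau-\nu_b},\qquad1\le a,b\le r,
\]
and write $a\vee b=\max\{a,b\}$. The pair $(\tau+\mu_a,\tau-\nu_b)$ takes any given value with probability at most $4/(NR_{a\vee b})$. Indeed, once the offset with the smaller range is fixed, this value determines $\tau$ and the other offset. By \eqref{settle2},
\[
\mathbb E\int_1^2|M_{ab}-f|^2\,dx\le\frac{4K^2}{R_{a\vee b}} .
\]
Let $d_l$ be the number of operations in the steps $\tau-R_l<i\le\tau+R_l$. A given step lies in this window with probability at most $8R_l/N$, so $\mathbb E\,d_l\le8kR_l$. Put
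\[
Z(x)=\sum_{a,b}R_{a\vee b}^{1/2}\,|M_{ab}(x)-f(x)|^2 .
\]
Then
\[
\mathbb E\Big(4\int_1^2Z\,dx+\sum_{l=1}^r\frac{l\,d_l}{R_l^2}\Big)\le\sum_{l\ge1}\Big(\frac{32K^2l}{R_l^{1/2}}+\frac{8kl}{R_l}\Big)\le1 .
\]
We fix a choice for which the quantity under the expectation is at most $1$. Then $ld_l\le R_l^2$ for all $l$, and $Z\le1$ outside a set of measure at most $1/4$.

\emph{Step 2: choice of a set.} Let $M^{(l)}$ be the leading $l\times l$ block of $M$. By Proposition~\ref{p4}(1), its entries have a common denominator $Q_l$, and all degrees are at most $d_l$. Remove from $[1,2]$ the points with $Z>1$. For each $l$, remove also the points within distance $R_l^{-3}$ of a zero of $Q_l$; these have total measure at most $\sum_l2/R_l\le1/4$. After discarding the finitely many points where the scheme is undefined, we are left with a set $\Omega$ of measure at least $1/2$. On $\Omega$,
\begin{equation}\label{near}
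|M_{ab}-f|\le R_{a\vee b}^{-1/4} .
\end{equation}
Moreover, the modulus of each linear factor of $Q_l$ varies on $\Omega$ by a factor at most $2R_l^3$. Hence
\begin{equation}\label{den}
\frac{\sup_\Omega|Q_l|^l}{\inf_\Omega|Q_l|^l}\le(2R_l^3)^{R_l^2}\le\exp(R_l^4).
\end{equation}

\emph{Step 3: the determinants do not vanish.} Put $\Delta_l=\det M^{(l)}$. We show by induction that
\begin{equation}\label{ind}
\sup_\Omega|\Delta_l|\ge R_l^{-1/5},\qquad1\le l\le r .
\end{equation}
For $l=1$ this follows from \eqref{near} and $f\ge1/2$. Assume it for some $l<r$. Let $J_l$ be the $l\times l$ matrix of ones and $\Gamma_l$ the sum of all cofactors of $M^{(l)}$, so that
\[
\det(M^{(l)}-fJ_l)=\Delta_l-f\,\Gamma_l .
\]
Both $Q_l^l\Delta_l$ and $Q_l^l\Gamma_l$ are polynomials of degree at most $R_l^2$. Proposition~\ref{p5} and \eqref{den} give, with $C_3$ depending only on $\alpha$,
\begin{equation}\label{irr}
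\sup_\Omega|\Delta_l-f\,\Gamma_l|\ge\exp(-C_3R_l^4)\sup_\Omega|\Delta_l| .
\end{equation}

Now replace every entry in the last row and the last column of $M^{(l+1)}$ by $f$. Subtracting the last row from the others shows that the new determinant is $f(\Delta_l-f\Gamma_l)$. On $\Omega$ all entries have modulus at most $2$. By \eqref{near}, the replacement therefore changes the determinant by at most
\[
(l+1)!\,2^{l+1}R_{l+1}^{-1/4}\le R_{l+1}^{-1/5} .
\]
Together with \eqref{irr} and $R_{l+1}\ge\exp(R_l^5)$, this yields
\[
\sup_\Omega|\Delta_{l+1}|\ge\tfrac12\exp(-C_3R_l^4)\,R_l^{-1/5}-R_{l+1}^{-1/5}\ge R_{l+1}^{-1/5},
\]
which proves \eqref{ind}.

\emph{Step 4: conclusion.} By \eqref{ind}, the matrix $M(x)$ has rank $m+2$ for some $x\in\Omega$. This contradicts Proposition~\ref{p4}(2), so $N<4R_{m+2}$. The numbers $y_l=6\ln R_l$ satisfy $y_{l+1}\le e^{y_l}$, and $\ln N\le y_{m+2}$. Consequently
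\[
\log^*N\le m+2+\log^*y_1\le m+\log^*k+C . \qedhere
\]
\end{proof}

Combining this with Theorem~\ref{main} and \eqref{sw}, for $p=1$ and $q=2$, we obtain the trade-off.

\begin{theorem}\label{trade}
Let $m(N,k)$ be the least storage of a linear scheme that satisfies \eqref{settle} with at most $kN$ operations in $N$ steps. There are $K_*$ and $k_*$, depending only on $\alpha$, such that for $K\ge K_*$, $k\ge k_*$ and all $h$ and $N$,
\[
\log^*N-\log^*k-C\ \le\ m(N,k)\ \le\ C\big(1+(\log^*N-\log^*k)_+\big),
\]
where $C$ depends only on $\alpha$ and $K$.
\end{theorem}

\begin{remark}
The total work $O(N)$ is also of optimal order under \eqref{settle}, whatever the storage. If no operation occurs in the steps $j<i\le n$, then $s_{n,j}$ is constant, and so $\int_1^2|s_{n,j}-f|^2dx\ge c>0$. Suppose that the scheme performs $W\le N/2$ operations in all. The steps without operations then form at most $W+1$ runs of total length at least $N/2$. By convexity there are at least $N^2/(8(W+1))$ such pairs $(j,n)$, and \eqref{settle2} gives $W+1\ge cN/(8K^2)$.
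\end{remark}

\section{Concluding remarks}

A single application of the resolvent of $\cL^\alpha$ on an unbounded spectrum requires more and more inversions as the tolerance decreases. We have shown that a BDF integration does not have to pay this price in every step. A fixed rational approximant, corrected by one further inversion per step, reproduces the exact iterates in the sense of \eqref{est}. Within the class of linear schemes considered here, the computation must vary in time, and the iterated logarithm in the storage cannot be avoided.

The results are asymptotic and refer to exact arithmetic. The parameters \eqref{lev} were chosen to keep the proofs short and lead to a large threshold $k_*$, so we make no claim about the step size at which the scheme becomes faster in practice. We close with two directions that remain open.

\begin{enumerate}
\item The proof of Theorem~\ref{main} uses the operator only through Propositions~\ref{p1} and~\ref{p3} and the boundedness of $S$. It therefore applies in Banach spaces, and to other functions of $\cL$, whenever these are available. Variable step sizes and Runge--Kutta methods, where the operator to be applied changes or has several stages, need further work.
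\item Theorems~\ref{stat} and~\ref{low} concern coefficients that are fixed in advance. We do not know whether a method that selects them from inner products of the computed vectors, as Krylov methods do, can combine bounded work per step with bounded storage under an estimate such as \eqref{ord}.
\end{enumerate}

\end{document}
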